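# Trans-Rex: Sources That Differ from the Target Can Beat Pooling in Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for precision matrices treats the differences between sources and target as a cost. Its ideal is the oracle that pools exact copies of the target. We show that this oracle can be beaten by an exponential factor in sample size. Consider estimating every edge weight of a well-conditioned, possibly dense Gaussian graphical model on $d$ nodes to a fixed accuracy $\varepsilon$. Copies of the target require $d^{1-O(1/\log(1/\varepsilon))}$ samples. We propose Trans-Rex, a two-step method that needs only $\mathrm{poly}(1/\varepsilon)\log d$ samples in total when the sources differ from the target, in varying and unknown amounts, by diagonal shifts or by weak random edges. For diagonal shifts we determine the minimax rate, which improves on the pooled rate whenever the latter is not parametric. We also find the exact limiting minimax risk, at sublinear sample sizes, for a general class of relations between sources and target. It is the error of a best approximation by noncommutative polynomials. In particular, each new shift multiplies the limiting risk by an explicit factor below one, while a copy of the target leaves it unchanged.

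## 1 Introduction

The off-diagonal entries of a precision matrix are the edge weights of a Gaussian graphical model, and in applications one usually reports the largest of them. These weights are hard to estimate when the network also contains many weak edges. The weak edges cannot be learned individually, and together they can mimic a strong one.

Transfer learning addresses the shortage of data by borrowing from related studies. Zhao, Ma and Kolar (2024) assume that the target and $K$ sources share a component with $s$ nonzero entries, and that each study has $h$ entries of its own. For their Trans-Glasso estimator they give the squared Frobenius rate $s\log d/N+h\log d/n_0$, where $N$ and $n_0$ are the total and target sample sizes. The first term is the rate for identical sources, and the second is the price of the differences. They also discard sources that differ too much, and they leave open a theoretical comparison between notions of similarity.

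Behind these issues lies a basic question: how much can a source be worth? The usual answer is that, at best, a source observation is worth one target observation. We show that for edge weights this answer is wrong.

The reason is simple. If a source has precision matrix $\Omega+tI$, then for large $t$ its covariance is
$$(\Omega+tI)^{-1}=I/t-\Omega/t^2+O(t^{-3}).$$
Indirect paths fade faster than direct edges, so marginal covariances reveal the network. Sources with small but varied shifts let us extrapolate to $t=\infty$. Moreover, weak random edges act on the covariance as such a shift. We call the resulting method Trans-Rex (**Trans**fer by **r**esolvent **ex**trapolation), and prove three results.

1. **The minimax rate under diagonal shifts.** Suppose each row has at most $r$ nonzero entries, and put $\delta=\min\{1,r\log d/N\}$. With identical sources, the minimax rate for an edge is $N^{-1/2}+\delta$. With shifts spread over an interval, it is
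$$N^{-1/2}+N^{-\gamma/2}\delta^{1-\gamma}$$
for an explicit $\gamma\in(0,1)$ (Theorems 1 and 3). This tends to zero with no sparsity at all.

2. **Random differences also help.** The same estimator learns all edges to any fixed accuracy from $O(\log d)$ samples when the sources carry varying numbers of weak random edges, $O(\log^2 d)$ per node (Theorem 2).

3. **The exact value of a source.** For a general relation between sources and target, we find the limiting minimax risk including its constant (Theorem 4). For example, $K$ distinct positive shifts with slightly more than $\log d$ samples each outperform any $o(d^{1-1/(K+2)})$ samples from the target itself.

### 1.1 Related Work

**Precision matrix estimation.** Ren et al. (2015) proved the single-population rate $N^{-1/2}+\delta$. Eldan (2011) showed that an entry needs order $d$ samples when the condition number is unrestricted. Kong and Valiant (2018) studied the residual variance of a well-conditioned regression, which is the reciprocal of a diagonal entry. They obtained upper and lower sample size bounds of the form $d^{1-1/\log(1/\varepsilon)}$. For identical sources, our Corollary 1 is an exact version of that phenomenon, and our upper bound in Theorem 4 uses their idea of estimating polynomials in the covariance. The duality between moment matching and approximation goes back to Lepski, Nemirovski and Spokoiny (1999).

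**Transfer learning.** Pooling the informative sources is the benchmark in Li, Cai and Li (2023), in Zhao, Ma and Kolar (2024), and in recent work such as Chen et al. (2026). He et al. (2024) show that diverse sources can reduce the cost of the differences. Under covariate shift, a source can beat the target by sampling more informative regions (Hanneke and Kpotufe, 2019). Heterogeneity can also identify causal parameters that one population cannot (Rigobon, 2003; Peters, Bühlmann and Meinshausen, 2016). Our mechanism is different. The target already identifies the parameter, and shifted and unshifted sources have the same Fisher information up to constants.

**Extrapolation.** Removing a bias by extrapolating in a perturbation level is the idea of SIMEX (Cook and Stefanski, 1994). Our weights follow the affine minimax principle of Donoho (1994). The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020), and Lemma 1 adapts the contour constructions of Carleman and Faber. The fact that a Wigner perturbation shifts a resolvent goes back to Pastur (1972).

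### 1.2 Organization and Notation

Section 2 defines the models, Section 3 gives the estimator, Section 4 states the theory, and Section 5 concludes. All proofs are in the appendices.

We write $\|A\|_2$ and $\|A\|_{\mathrm F}$ for the spectral and Frobenius norms, and $|A|_{\mathrm{off}}=\max_{i\ne j}|A_{ij}|$. The vectors $e_i$ form the standard basis, and TV is total variation distance. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on quantities declared fixed. We write $f\ll g$ for $f/g\to0$.

## 2 Problem Setup

For $k=0,\dots,K$ we observe $n$ independent samples from $N(0,\Sigma^{(k)})$, where $\Sigma^{(k)}=(\Omega^{(k)})^{-1}$. Put $N=(K+1)n$. The target is $\Omega=\Omega^{(0)}$. For fixed $0<a<b$, it belongs to
$$\mathcal G(r)=\{\Omega:\ aI\preceq\Omega\preceq bI,\ \text{each row has at most } r\text{ nonzero entries}\}.$$
The class $\mathcal G(d)$ imposes no sparsity. We study two kinds of differences.

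**Model I (diagonal shifts).** $\Omega^{(k)}=\Omega+t_kI$ with $t_0=0$. The unknown shifts lie in a fixed interval $E=[t_-,t_+]$, where $-a<t_-<t_+$.

This model satisfies the support conditions of Zhao, Ma and Kolar (2024) with $h=d$. The off-diagonal part is shared and the diagonal is individual.

**Model II (random edges).** $\Omega^{(k)}=\Omega+\Gamma^{(k)}$, where $\Gamma^{(k)}$ is symmetric with zero diagonal. Its entries above the diagonal are independent, symmetrically distributed, bounded by $\omega$, and of variance $\tau_k/d$. The unknown levels satisfy
$$0=\tau_0\le\dots\le\tau_K=\tau,\qquad \tau_{k+1}-\tau_k\le C_0/K,$$
where $C_0$ and $0<\tau\le a^2/144$ are fixed. A source whose matrix is not positive definite may be defined arbitrarily. In this model we put $E=[-\tau/b,0]$.

For example, place edges of weight $\pm1/\log d$ at random positions. Source $k$ then differs from the target in about $\tau_kd\log^2d$ of the $d^2$ entries.

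We say that the numbers $t_k$ are **$J$-spread over $E$** if each of the $J$ equal closed subintervals of $E$ contains at least $c_0(K+1)/J$ of them, for a fixed $c_0>0$. Evenly spaced shifts are $J$-spread with $J\asymp K$.

The exponent in our rates is defined as follows. Let $F=[-b,-a]$, and take the harmonic function on the Riemann sphere minus $E\cup F$ that equals $1$ on $E$ and $0$ on $F$. Then $\gamma\in(0,1)$ is its value at $\infty$. By symmetry, $\gamma=1/2$ when $E$ has length $b-a$.

## 3 Trans-Rex Algorithm

Take $n$ even and split each sample into halves, with sample covariances $\check\Sigma^{(k)}$ and $\widehat\Sigma^{(k)}$. Let $E'=E$ in Model I and $E'=[-a/2,0]$ in Model II.

### 3.1 Initialization via Shift Estimation

Set $\hat t_0=0$. For $k\ge1$, let $\hat t_k$ be the projection onto $E'$ of
$$\frac{\operatorname{tr}(\check\Sigma^{(0)}-\check\Sigma^{(k)})}{\operatorname{tr}(\check\Sigma^{(0)}\check\Sigma^{(k)})}.\tag{1}$$
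This ratio minimizes the D-Trace loss of Yuan et al. (2017) over multiples of the identity.

Next choose a pilot estimate $v_i$ of each column $\Omega e_i$. In the dense case, $v_i=0$. In Model I with $r\log d\le c_1N$, we instead use a version of CLIME (Cai, Liu and Luo, 2011):
$$v_i\in\arg\min\Big\{\|v\|_1:\ \Big\|\frac1{K+1}\sum_k\check\Sigma^{(k)}(v+\hat t_ke_i)-e_i\Big\|_\infty\le\lambda\Big\},\qquad\lambda=C_1\sqrt{\frac{\log d}N}.\tag{2}$$
Here $c_1$ is a small constant and $C_1$ a large one. If (2) is infeasible, set $v_i=0$.

### 3.2 Refinement via Extrapolation

Write $\Delta_i=v_i-\Omega e_i$, and let $v_{ij}$ be the $j$th coordinate of $v_i$. Since $v_i+te_i=(\Omega+tI)e_i+\Delta_i$, for $i\ne j$ we have
$$v_{ij}+v_{ji}-(v_i+te_i)^\top(\Omega+tI)^{-1}(v_j+te_j)=\Omega_{ij}-\Delta_i^\top(\Omega+tI)^{-1}\Delta_j.\tag{3}$$
At $t=0$ this is the usual debiasing identity (Janková and van de Geer, 2015). Its last term is the bias that limits a single population. The bias depends on $t$, so a combination of sources can cancel it.

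For weights $w$, define
$$\beta(w,t)=\max_{x\in[a,b]}\Big|\sum_k\frac{w_k}{x+t_k}\Big|.$$
Given a tuning parameter $B\ge1$, solve the convex program
$$\hat w\in\arg\min\Big\{(K+1)\|w\|_\infty+B\,\beta(w,\hat t):\ \sum_kw_k=1\Big\}.\tag{4}$$
The Trans-Rex estimator of an edge is
$$\widehat\Omega_{ij}=v_{ij}+v_{ji}-\sum_k\hat w_k(v_i+\hat t_ke_i)^\top\widehat\Sigma^{(k)}(v_j+\hat t_ke_j).\tag{5}$$
In the dense case it reduces to $-\sum_k\hat w_k\hat t_k^2\widehat\Sigma^{(k)}_{ij}$.

## 4 Theoretical Analysis

We first bound the error of Trans-Rex, then prove a matching lower bound, and finally compute exact limits. The first two parts rest on the following trade-off.

**Lemma 1.** Let $B\ge1$.

(a) Suppose $t_k\in E'$ are $J$-spread over $E$ with $J\ge C\log^2(eB)$, and $\max_k|\hat t_k-t_k|\lesssim1/B$. Then
$$(K+1)\|\hat w\|_\infty\lesssim B^{1-\gamma},\qquad\beta(\hat w,t)\lesssim B^{-\gamma}.$$

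(b) There is a real function $\phi$ on $[a,b]$ such that
$$|\phi(x)|\lesssim B^\gamma\sqrt{(x-a)(b-x)},\qquad\max_{t\in E}\Big|1+\int_a^b\frac{\phi(x)}{x+t}\,dx\Big|\lesssim B^{\gamma-1}.$$

See Appendix B for the proof.

### 4.1 Analysis of Trans-Rex

Recall that $\delta=\min\{1,r\log d/N\}$.

**Theorem 1.** Consider Model I with $\Omega\in\mathcal G(r)$ and $K\log(eK)\le\min\{n,d\}$. Let $1\le u\le\min\{n,3\log d\}$, and set $\nu=\sqrt{u/N}$ and $B=\max\{1,\delta/\nu\}$. Suppose the shifts are $J$-spread over $E$ with $J\ge C\log^2(eB)$. Then for each $i\ne j$, with probability at least $1-Ce^{-u}$,
$$|\widehat\Omega_{ij}-\Omega_{ij}|\lesssim\nu+\nu^\gamma\delta^{1-\gamma}.$$

The proof is in Appendix C. Taking $r=d$ and $u=3\log d$ gives
$$|\widehat\Omega-\Omega|_{\mathrm{off}}\lesssim(\log d/N)^{\gamma/2}$$
with probability at least $1-C/d$. Thus $O(\log^2(1/\varepsilon))$ sources and $O(\varepsilon^{-2/\gamma}\log d)$ samples give accuracy $\varepsilon$. Thresholding at $\varepsilon$ then finds every edge of weight above $2\varepsilon$, with no false positives.

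The next theorem requires no change to the diagonal and no common direction among the differences.

**Theorem 2.** Consider Model II with $\Omega\in\mathcal G(d)$. Let $\nu$ and $K$ satisfy
$$\sqrt{\log d/n}+\omega\sqrt{\log d}\le\nu\le c,\qquad C\log^2(1/\nu)\le K\le d.$$
Run Trans-Rex with $v_i=0$ and $B=1/\nu$. With probability at least $1-C/d$ over the edges and the samples,
$$|\widehat\Omega-\Omega|_{\mathrm{off}}\lesssim\nu^\gamma.$$

The proof is in Appendix D. If $\omega\ll(\log d)^{-1/2}$, any fixed accuracy is reached with a bounded number of sources and $O(\log d)$ samples. Corollary 1 shows that removing the random edges raises this requirement to nearly $d$.

### 4.2 Minimax Lower Bounds and Optimality

**Theorem 3.** Fix $\kappa>0$. Suppose $d\ge C$, $N\ge2$ and $C\log N\le r\le d^{1/2-\kappa}$. In Model I, for any shifts in $E$, even known ones,
$$\inf_{\widehat\Omega}\sup_{\Omega\in\mathcal G(r)}\mathbb P\Big\{|\widehat\Omega_{12}-\Omega_{12}|\ge c\big(N^{-1/2}+N^{-\gamma/2}\delta^{1-\gamma}\big)\Big\}\ge\frac14.$$

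See Appendix E for the proof. The upper restriction on $r$ is the one used by Ren et al. (2015). Theorems 1 and 3 match up to constants, so not knowing the shifts costs nothing in rate. For dense targets and $N\le d^{1/2-\kappa}$, the minimax rate is $N^{-\gamma/2}$. It is $N^{-1/4}$ when $E$ has length $b-a$.

### 4.3 The Exact Value of a Source

We now fix $K$ and allow a general link between the studies. A **similarity relation** $\mathcal C$ is a collection of tuples $(\Omega^{(0)},\dots,\Omega^{(K)})$ of symmetric matrices, in all finite dimensions, with three properties:

- all eigenvalues lie in a fixed compact subset of $(0,\infty)$;
- $\mathcal C$ is closed under direct sums and under simultaneous orthogonal conjugation;
- $\mathcal C$ contains a tuple of dimension one.

Let $\mathcal C_d$ be the tuples of dimension $d$. Define
$$\mathcal R_{n,d}(\mathcal C)=\inf_{\widehat\Omega}\sup_{\mathcal C_d}\mathbb E|\widehat\Omega-\Omega^{(0)}|_{\mathrm{off}},\qquad
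\mathcal E_m(\mathcal C)=\inf_{\deg P\le m}\sup_{\mathcal C}\big\|\Omega^{(0)}-P(\Sigma^{(0)},\dots,\Sigma^{(K)})\big\|_2.$$
Here $P$ ranges over real polynomials in $K+1$ noncommuting variables.

**Theorem 4.** Fix $\mathcal C$ and an integer $m\ge1$. If $d\to\infty$ and
$$d^{1-1/m}\log d\ll n\ll d^{1-1/(m+1)},\tag{6}$$
then $\mathcal R_{n,d}(\mathcal C)\to\mathcal E_m(\mathcal C)$. The lower bound holds already for the entry $\Omega_{12}^{(0)}$.

The main ingredient is the following comparison. It says that, given the Gram matrix of all the observations, a pair of coordinates reveals only low-degree moments of the covariances.

**Proposition 1.** Fix positive definite $p\times p$ matrices $A_0,\dots,A_K$. Fix $p\times2$ matrices $U,U'$ with orthonormal columns such that
$$U^\top P(A_0,\dots,A_K)U=U'^\top P(A_0,\dots,A_K)U'\quad\text{whenever }\deg P\le m.$$
Let $T\in\mathbb R^{N\times p}$ have independent rows, $n$ from each $N(0,A_k)$. Let $W$ be an independent standard $N\times N$ Wishart matrix with $d-p$ degrees of freedom, and put $M=TT^\top+W$. If $N\to\infty$ and $N/d\to0$, then
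$$\mathrm{TV}\big((TU,M),(TU',M)\big)\lesssim\sqrt{N^{m+1}/d^m}+N/d+e^{-N}.$$

For diagonal shifts, the limit has a closed form.

**Corollary 1.** Fix $t_0=0$ and $t_1,\dots,t_K>-a$, and let $\mathcal C=\{(\Omega+t_kI)_{k=0}^K: aI\preceq\Omega\preceq bI\}$. Under (6),
$$\mathcal R_{n,d}(\mathcal C)\to\frac{b-a}2\prod_t\rho(t)^m,\qquad\rho(t)=\frac{\sqrt{b+t}-\sqrt{a+t}}{\sqrt{b+t}+\sqrt{a+t}},$$
where the product runs over the **distinct** values among $t_0,\dots,t_K$.

The proofs are in Appendices F and G. We note three consequences.

**Comparison with pooling.** Identical sources give the limit $\frac{b-a}2\rho(0)^m$, whatever $K$ is. Accuracy $\varepsilon$ therefore requires $d^{1-O(1/\log(1/\varepsilon))}$ samples. Since $\rho$ is decreasing, $K$ distinct positive shifts at $m=1$ beat identical sources at $m=K+1$. For instance, take $[a,b]=[1,4]$ and $\log d\ll n\ll\sqrt d$. Five copies of the target give limiting risk $0.5$. Five sources with distinct positive shifts give less than $0.0021$, and they outperform any $o(d^{6/7})$ target samples.

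**Comparison of similarity assumptions.** Li, Cai and Li (2023) measure similarity by the divergence matrix $\Omega^{(0)}\Sigma^{(k)}-I$. If this matrix equals $t_kI$, then $\Sigma^{(k)}$ is a multiple of $\Sigma^{(0)}$, and Theorem 4 gives exactly the pooled limit. The same holds if $\Sigma^{(k)}-\Sigma^{(0)}=t_kI$. Among these three ways of differing by $t_kI$, only the additive change in the precision matrix helps.

**Why earlier analyses miss the effect.** Similarity classes defined by an upper bound on the differences contain the identical sources. Their worst-case risk can therefore never fall below the pooled risk.

## 5 Conclusion

Differences between studies can carry information that no comparable amount of target data provides. For the edges of a dense network, they reduce the sample size from nearly linear to logarithmic in the dimension. Discarding the less similar sources can forfeit this gain.

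Our results concern entrywise loss, Gaussian data and equal sample sizes. The gain uses differences that reach the whole network and vary in size across sources. We have not proved a matching lower bound for Model II, and our argument there requires weak edges. Determining which strong, localized differences help is a natural next problem.

## Appendix A. Preliminary Lemma

Let $S$ be the sample covariance of $n/2$ observations from $N(0,\Sigma)$, with $\|\Sigma\|_2\lesssim1$. Let $A$ be a fixed symmetric matrix and $1\le u\le2n$. The Hanson–Wright inequality and the standard Gaussian norm bound give, with probability at least $1-Ce^{-u}$,
$$|\operatorname{tr}A(S-\Sigma)|\lesssim\|A\|_{\mathrm F}\sqrt{u/n},\qquad\|S\|_2\lesssim1+d/n.\tag{7}$$

**Lemma 2.** Suppose $\Sigma^{(0)}$ and $\Sigma^{(k)}$ have eigenvalues of order one. Define $t_k^\circ$ as $\hat t_k$, but with population covariances in (1). For $1\le u\le2n$, with probability at least $1-Ce^{-u}$,
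$$|\hat t_k-t_k^\circ|\lesssim\sqrt{\frac u{n\min\{n,d\}}}.$$
In Model I, $t_k^\circ=t_k$.

*Proof.* Apply (7) to both samples with $A=I$, and to the target sample with $A=\Sigma^{(k)}$. Then
$$\|\check\Sigma^{(0)}\|_{\mathrm F}^2\le\|\check\Sigma^{(0)}\|_2\operatorname{tr}\check\Sigma^{(0)}\lesssim d(1+d/n).$$
Now apply (7) to sample $k$, conditionally, with $A=\check\Sigma^{(0)}$. After division by $d$, the numerator and denominator of (1) are within the stated error of their population values. The population denominator is of order one. This proves the bound when the error is below a small constant. Otherwise the bound holds because $E'$ is bounded.

The last claim follows from $\Sigma^{(0)}-\Sigma^{(k)}=t_k\Sigma^{(0)}\Sigma^{(k)}$. ∎

## Appendix B. Proof of Lemma 1

Let $\Phi$ map the sphere minus $E\cup F$ conformally onto an annulus $\{1<|\zeta|<R\}$, with $E$ corresponding to the inner circle. The harmonic function of Section 2 is $1-\log|\Phi|/\log R$. Hence $\zeta_0=\Phi(\infty)$ has modulus $R^{1-\gamma}$. Choose the integer $\ell\ge0$ with $R^\ell\le B<R^{\ell+1}$.

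Write $\oint_E$ and $\oint_F$ for counterclockwise integrals along curves closely surrounding $E$ and $F$, divided by $2\pi i$. For a fixed function $f$ analytic near $E$ or $F$, respectively, we claim that uniformly in $\ell$,
$$\sup_{z\in E}\Big|\oint_E\frac{f(y)\Phi(y)^\ell}{y-z}dy\Big|\lesssim1,\qquad\sup_{z\in F}\Big|\oint_F\frac{f(y)\Phi(y)^{-\ell}}{y-z}dy\Big|\lesssim R^{-\ell}.\tag{8}$$

Indeed, $\Psi=\Phi^{-1}$ has continuous real boundary values, so it extends across both circles by reflection. For $z\in E$, the function $\Psi-z$ has exactly two zeros near the unit circle, counted with multiplicity, and both lie on it. The first integral equals
$$\frac1{2\pi i}\int_{|\zeta|=1+c}f(\Psi(\zeta))\,\zeta^\ell\frac{\Psi'(\zeta)}{\Psi(\zeta)-z}\,d\zeta.$$
Move the contour to $|\zeta|=1/(1+c)$. The residues contribute at most $2|f(z)|$. The remaining integral is bounded, since $|\zeta^\ell|\le1$ there and $\Psi$ stays away from $E$. The second bound follows in the same way, by moving outward across $|\zeta|=R$.

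Let $\psi_E$ and $\psi_F$ be the inverse Joukowski maps of the complements of $E$ and $F$ onto the unit disc. Each vanishes at $\infty$ and sends the endpoints of its interval to $\pm1$.

**Part (a).** Let $\sigma$ be a signed measure on $[a,b]$ with total variation $\|\sigma\|$, and let
$$g(z)=g_\infty+\int\frac{d\sigma(x)}{x+z}.$$
Put $H=c\,\psi_E\cdot(\zeta_0/\Phi)^\ell$, with $c$ chosen so that $H(y)\sim1/y$ at infinity. By Cauchy's theorem,
$$g_\infty=\oint_EgH+\oint_FgH.$$
Shrinking the first contour onto $E$ bounds the first term by $CB^{1-\gamma}\int_E|g|$. In the second term, apply (8) to the integral against $\sigma$, and shrink the contour onto $F$ for the constant part. This gives the bound $CB^{-\gamma}(\|\sigma\|+|g_\infty|)$. Since trivially $|g_\infty|\lesssim\int_E|g|+\|\sigma\|$, we obtain
$$|g_\infty|\lesssim B^{1-\gamma}\int_E|g|+B^{-\gamma}\|\sigma\|.\tag{9}$$

We next discretize the integral. The function $g-g_\infty$ is $O(\|\sigma\|)$ on a fixed complex neighborhood of $E$. By Bernstein's approximation theorem, some polynomial $P$ of degree $L$ is within $Ce^{-cL}\|\sigma\|$ of $g$ on $E$. For a subinterval $I$ and any $t\in I$,
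$$\int_I|P|\le|I|\,|P(t)|+|I|\int_I|P'|.$$
Average over the shifts in $I$, and sum over the $J$ subintervals. The $L^1$ Markov inequality (Hille, Szegő and Tamarkin, 1937) states that $\int_E|P'|\lesssim L^2\int_E|P|$. It absorbs the derivative term when $L=\lfloor c\sqrt J\rfloor$. Therefore
$$\int_E|g|\lesssim\frac1{K+1}\sum_k|g(t_k)|+e^{-c\sqrt J}\|\sigma\|.$$
As $e^{-c\sqrt J}\le1/B$, inequality (9) becomes
$$|g_\infty|\lesssim\frac{B^{1-\gamma}}{K+1}\sum_k|g(t_k)|+B^{-\gamma}\|\sigma\|.$$

By the Hahn–Banach theorem, $g_\infty=\sum_kw_kg(t_k)+\Lambda(\sigma)$ for all such $g$, where $|w_k|\lesssim B^{1-\gamma}/(K+1)$ and $\Lambda$ is a linear functional of norm $O(B^{-\gamma})$. Taking $g=1$ gives $\sum_kw_k=1$. Taking $g(z)=1/(x+z)$ gives $\beta(w,t)\lesssim B^{-\gamma}$.

Finally, for any weights $w'$, we have $B|\beta(w',\hat t)-\beta(w',t)|\lesssim\|w'\|_1$. The objective (4) thus changes by at most a constant factor when $\hat t$ is replaced by $t$. Its value at $(\hat w,t)$ is therefore $O(B^{1-\gamma})$, which proves (a).

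**Part (b).** Put $G=(1-\psi_F^2)(\Phi/\zeta_0)^\ell$, so that $G(\infty)=1$. For $t\in E$, Cauchy's theorem gives
$$1+\oint_F\frac{G(y)}{t-y}dy=\oint_E\frac{G(y)}{y-t}dy.$$
By (8), the right side is $O(|\zeta_0|^{-\ell})=O(B^{\gamma-1})$. Collapse the left contour onto $F$ and put $y=-x$. The integral becomes $\int_a^b\phi(x)(x+t)^{-1}dx$, where $2\pi|\phi|$ is the size of the jump of $G$ across $F$. On $F$,
$$|\Phi/\zeta_0|^\ell\le B^\gamma,\qquad|1-\psi_F^2|=\frac{4\sqrt{(x-a)(b-x)}}{b-a}.$$
Taking real parts completes the proof. ∎

## Appendix C. Proof of Theorem 1

**Shifts.** Apply Lemma 2 with $u+\log(eK)$ in place of $u$, and take a union bound. Since $K\log(eK)\le\min\{n,d\}$, with probability at least $1-Ce^{-u}$,
$$\max_k|\hat t_k-t_k|\lesssim\nu\le1/B.$$
On this event Lemma 1(a) applies.

**Pilot.** We show that $\max_i\|\Delta_i\|_2^2\lesssim\delta$, outside a further event of probability $O(d^{-3})$. If $r\log d>c_1N$, then $\delta\gtrsim1$ and $\|\Delta_i\|_2\le b$, so there is nothing to prove.

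Otherwise let $\bar S=(K+1)^{-1}\sum_k\check\Sigma^{(k)}$. At $v=\Omega e_i$ and the true shifts, each coordinate in the constraint of (2) averages $N/2$ independent centered subexponential variables. By Bernstein's inequality, all these averages are $O(\sqrt{\log d/N})$, and $\max_l\bar S_{ll}\lesssim1$. Replacing $t$ by $\hat t$ changes each coordinate by at most $C\nu\max_l\bar S_{ll}$. Hence $\Omega e_i$ is feasible when $C_1$ is large, and so
$$\|\Delta_i\|_1\le2\sqrt r\|\Delta_i\|_2,\qquad\|\bar S\Delta_i\|_\infty\le2\lambda.$$

Fix a small $c'>0$. When $c_1$ is small, Bernstein's inequality and a net give $|z^\top(\bar S-\mathbb E\bar S)z|\le c'\|z\|_2^2$ for all $2r$-sparse $z$, with probability $1-O(d^{-3})$. By Lemma 12 of Loh and Wainwright (2012), this implies
$$|z^\top(\bar S-\mathbb E\bar S)z|\le27c'\big(\|z\|_2^2+\|z\|_1^2/r\big)\quad\text{for all }z.$$
Since $\mathbb E\bar S\succeq I/(b+t_+)$, we get
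$$\|\Delta_i\|_2^2\lesssim\Delta_i^\top\bar S\Delta_i\le4\lambda\sqrt r\|\Delta_i\|_2,$$
which is the required bound.

**Final error.** Condition on the first halves of the samples. The vectors $v_i+\hat t_ke_i$ have bounded norm. The error of (5) has three parts.

- Replacing $\widehat\Sigma^{(k)}$ by $\Sigma^{(k)}$ changes (5) by a sum of $N/2$ independent centered variables, each of subexponential norm $O(B^{1-\gamma}/N)$. This sum is $O(B^{1-\gamma}\nu)$ with probability at least $1-2e^{-u}$.
- Replacing $\hat t_k$ by $t_k$ in the vectors then costs $O(\|\hat w\|_1\nu)=O(B^{1-\gamma}\nu)$.
- By (3) and the spectral theorem, the remaining error is at most $\|\Delta_i\|_2\|\Delta_j\|_2\,\beta(\hat w,t)\lesssim\delta B^{-\gamma}\le B^{1-\gamma}\nu$.

Since $B^{1-\gamma}\nu=\max\{\nu,\nu^\gamma\delta^{1-\gamma}\}$, the theorem follows. ∎

## Appendix D. Proof of Theorem 2

Put $\xi=\omega\sqrt{\log d}$. Since $\omega^2\ge\tau/d$, we have $d^{-1/2}\lesssim\xi\le c$.

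Let $f(t)=d^{-1}\operatorname{tr}(\Omega+tI)^{-1}$. The map $t\mapsto-\tau_kf(t)$ sends $[-a/2,0]$ into itself, with Lipschitz constant at most $4\tau/a^2\le1/36$. Let $t_k$ be its fixed point. Then
$$t_0=0,\qquad t_K\le-\tau/b,\qquad|t_{k+1}-t_k|\lesssim1/K.$$
So the $t_k$ are $J$-spread over $E$ with $J\asymp K$.

**Lemma 3.** For each $k$ and each fixed unit vector $y$, with probability $1-O(d^{-10})$, we have $\|\Gamma^{(k)}\|_2\le a/2$ and
$$\big|y^\top\{\Sigma^{(k)}-(\Omega+t_kI)^{-1}\}y\big|\lesssim\xi.$$

*Proof.* Write $\Gamma=\Gamma^{(k)}$. We use two published inequalities.

- Bandeira and van Handel (2016, Corollary 3.12) give $\mathbb P(\|\Gamma\|_2\ge3\sqrt\tau+x)\le de^{-cx^2/\omega^2}$.
- By Talagrand (1996), a convex $1$-Lipschitz function of independent variables in $[-\omega,\omega]$ deviates from its median by more than $x$ with probability at most $4e^{-x^2/(16\omega^2)}$.

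We choose constants so that each application below fails with probability $O(d^{-11})$. There are $O(d)$ applications.

The first inequality gives $\|\Gamma\|_2\le a/2$. Define $G=(\Omega+\Gamma)^{-1}$ on this event and $G=0$ otherwise. On the event,
$$y^\top Gy=\max_{\|z\|_2\le2/a}\{2y^\top z-z^\top(\Omega+\Gamma)z\}.$$
The right side is convex and $O(1)$-Lipschitz in the entries of $\Gamma$ everywhere. Since $G$ is bounded, Talagrand's inequality gives
$$y^\top Gy=y^\top(\mathbb EG)y+O(\xi).\tag{10}$$
Averaging over a basis gives $d^{-1}\operatorname{tr}G=\bar g+O(\xi)$, where $\bar g=d^{-1}\operatorname{tr}\mathbb EG\in[0,2/a]$.

Let $q_i$ be the $i$th column of $\Gamma$. Define $G_i$ from $\Gamma-e_iq_i^\top-q_ie_i^\top$ as $G$ was defined from $\Gamma$. Then $G_i$ is independent of $q_i$. Deleting a row and column does not increase the norm, so on the event above,
$$G=G_i-G_i(e_iq_i^\top+q_ie_i^\top)G.\tag{11}$$
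In particular, $G-G_i$ has rank at most two, and $|\operatorname{tr}(G-G_i)|\lesssim1$.

Condition on $G_i$. Hoeffding's inequality, and Talagrand's inequality for $q_i\mapsto\|G_i^{1/2}q_i\|_2$, give
$$q_i^\top G_ie_i=O(\xi),\qquad q_i^\top G_iq_i=\frac{\tau_k}d\{\operatorname{tr}G_i-(G_i)_{ii}\}+O(\xi)=\tau_k\bar g+O(\xi).$$
For a unit vector $z$, identity (11) yields
$$(\Gamma Gz)_i=q_i^\top G_iz-(q_i^\top G_ie_i)(\Gamma Gz)_i-(q_i^\top G_iq_i)(Gz)_i.$$
Thus the vector $\Gamma Gz+\tau_k\bar gGz-(q_i^\top G_iz)_{i\le d}$ has norm $O(\xi)$ with probability $1-O(d^{-10})$. Its norm is always $O(d)$.

Now take expectations. We have $\mathbb Eq_i^\top G_iz=0$ and $\mathbb E(\Omega+\Gamma)G=\{1-O(d^{-10})\}I$. With $t'=-\tau_k\bar g\in[-a/2,0]$, it follows that
$$\|(\Omega+t'I)\mathbb EG-I\|_2\lesssim\xi.$$
Hence $\mathbb EG$ is within $O(\xi)$ of $(\Omega+t'I)^{-1}$. Taking traces gives $t'=-\tau_kf(t')+O(\xi)$, so $|t'-t_k|\lesssim\xi$ by contraction. Together with (10), this proves the lemma. ∎

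Apply Lemma 3 to every $k$, with $y$ ranging over the vectors $(e_i\pm e_j)/\sqrt2$ and an eigenbasis of $\Omega$. The first family controls the off-diagonal entries of $\Sigma^{(k)}$. The second controls both traces in the population version of (1), and gives $t_k^\circ=t_k+O(\xi)$.

Now use Lemma 2 and (7) with $u=4\log d$. With probability at least $1-C/d$, for all $k$,
$$|\hat t_k-t_k|\lesssim\nu,\qquad|\widehat\Sigma^{(k)}-(\Omega+t_kI)^{-1}|_{\mathrm{off}}\lesssim\nu.$$
By (3) with $v_i=0$ and Lemma 1(a),
$$|\widehat\Omega-\Omega|_{\mathrm{off}}\lesssim\|\hat w\|_1\nu+b^2\beta(\hat w,t)\lesssim\nu^\gamma.\qquad∎$$

## Appendix E. Proof of Theorem 3

Let $\nu=N^{-1/2}$ and $\alpha=(a+b)/2$. If $\delta\le\nu$, compare the two targets $\alpha I\pm c\nu(e_1e_2^\top+e_2e_1^\top)$. The Kullback–Leibler divergence between the experiments is $O(c^2)$, and Le Cam's lemma gives the result.

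Assume now that $B=\delta/\nu>1$. We use random stars, as in Ren et al. (2015), with diagonal entries and weights chosen through Lemma 1(b). Let $c_3$ be a small constant and $c_2$ a much smaller one. Put
$$\theta=c_2\nu B^{1-\gamma}=c_2\delta B^{-\gamma}.$$

**Choice of weights.** Let $\sigma_\pm$ be the positive and negative parts of $\theta\phi(x)\,dx$. By Lemma 1(b),
$$\int\Big(1+\frac1{x-a}+\frac1{b-x}\Big)d\sigma_\pm\lesssim c_2\delta,\qquad\max_{t\in E}\Big|\theta+\int\frac{d(\sigma_+-\sigma_-)}{x+t}\Big|\lesssim c_2\nu.\tag{12}$$

Richter's theorem (1957) states that the integrals of $L'$ integrable functions against a positive measure are reproduced by a positive measure with at most $L'$ atoms. Apply it to each of $\sigma_\pm$ on $(a,b)$, with the functions
$$1,\ x,\ \dots,\ x^L,\ (x-a)^{-1},\ (b-x)^{-1},\qquad L=\lceil C\log N\rceil.$$
Uniformly in $t\in E$, the function $1/(x+t)$ is within $Ce^{-cL}\lesssim\nu$ of a polynomial of degree $L$. So (12) remains true for the atomic measures.

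Split the atoms into pieces of mass at most $c_3\log d/N$. Call the pieces $(x_l,\beta_l^2)$, with $l\in I_+$ for $\sigma_+$ and $l\in I_-$ for $\sigma_-$. Their total number $q$ satisfies
$$q\le2(L+3)+C(c_2/c_3)r\le r-2.$$

**Two priors on a block.** A block has $\lfloor d/2\rfloor$ coordinates. It contains a root and $q$ groups of equal size $p\asymp d/q$. All diagonal entries in group $l$ equal $x_l$. Leftover coordinates are isolated, with diagonal entry $\alpha$.

Under the prior $\Pi_\pm$, the root has diagonal entry $\alpha_\pm=\alpha\mp\theta/2$. For each $l\in I_\pm$, the root is joined with weight $\beta_l$ to one uniformly chosen coordinate of group $l$. There are no other edges. For small $c_2$, (12) gives
$$\sum_{l\in I_\pm}\frac{\beta_l^2}{x_l-a}\le\alpha_\pm-a,\qquad\sum_{l\in I_\pm}\frac{\beta_l^2}{b-x_l}\le b-\alpha_\pm.$$
By Schur complements, the spectrum of the block lies in $[a,b]$.

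**Distance between the mixtures.** Let $y\in\mathbb R^N$ collect the observations of the root. Whichever coordinates were chosen, its entries are independent centered Gaussians. In study $k$ their precision is
$$\pi_\pm(t_k)=\alpha_\pm+t_k-\sum_{l\in I_\pm}\frac{\beta_l^2}{x_l+t_k}\asymp1.$$
By (12), $|\pi_+-\pi_-|\lesssim c_2\nu$ on $E$. So the two laws of $y$ are within $O(c_2)$ in total variation.

Given $y$ and the choices, the coordinates of group $l$ are independent Gaussians with variance $1/(x_l+t_k)$. A chosen coordinate has mean $-\beta_ly_i/(x_l+t_k)$ in observation $i$, and all others have mean zero. Let $\mathbb Q$ be the law with all means zero, which is common to both priors. The conditional mixture has chi-square divergence
$$\prod_{l\in I_\pm}\Big(1+\frac{e^{\mu_l^2}-1}p\Big)-1$$
from $\mathbb Q$, where $\mu_l^2\lesssim\beta_l^2\|y\|_2^2$ is the squared norm of the standardized mean.

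With probability at least $0.99$, we have $\|y\|_2^2\le CN$. On this event $e^{\mu_l^2}\le d^\kappa$ when $c_3$ is small. Since $qd^\kappa/p\lesssim r^2d^{\kappa-1}\le d^{-\kappa}$, the divergence is $O(d^{-\kappa})$. The two block mixtures are therefore within
$$0.02+O(d^{-\kappa/2})+O(c_2)\le1/8$$
in total variation.

**Passing to an edge.** Take two independent blocks, drawn either from $(\Pi_+,\Pi_-)$ or from $(\Pi_-,\Pi_+)$. Add an isolated coordinate if $d$ is odd. The two resulting mixtures are within $1/4$ in total variation.

Rotate the plane of the two roots by $45^\circ$, and call the new coordinates $1$ and $2$. This preserves the spectrum and the shifts. Each row has at most $q+2\le r$ nonzero entries, and $\Omega_{12}$ equals $\theta/2$ under one prior and $-\theta/2$ under the other. Le Cam's lemma completes the proof. ∎

## Appendix F. Proof of Proposition 1

We show that $T$ given $M$ is nearly Gaussian, and then expand its covariance.

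Put
$$D=d-p-N-1,\qquad\eta=\sqrt{N/d},\qquad\bar A=\frac nD\sum_kA_k=\frac{\mathbb E\,T^\top T}D.$$
For matrices $X$ and $Y$, let $X\otimes Y$ act by $T\mapsto XTY^\top$. The covariance of $T$ is $\mathcal A=\sum_kP_k\otimes A_k$, where $P_k$ projects onto the rows of study $k$. Standard Gaussian norm bounds give $\|W-(d-p)I\|_2\lesssim\sqrt{Nd}$ and $\|T\|_2^2\lesssim N$ with probability $1-O(e^{-N})$. Hence the event
$$\mathcal M=\{\|DM^{-1}-I\|_2\le C\eta\},$$
which depends only on $M$, has probability $1-O(e^{-N})$.

**Gaussian approximation.** By the Wishart density formula, the conditional law $\mathbb P_M$ of $T$ has density proportional to
$$\exp\{-\tfrac12\langle T,\mathcal A^{-1}T\rangle+\tfrac12\|T\|_{\mathrm F}^2\}\,\det(M-TT^\top)^{D/2}$$
on $\{TT^\top\prec M\}$. Using $W^{-1}T=M^{-1}T(I+T^\top W^{-1}T)$, the gradient of its logarithm is
$$-\mathcal A^{-1}T+T-DM^{-1}T(I+T^\top W^{-1}T).$$

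On $\mathcal M$, let $\mathbb Q_M$ be the centered Gaussian law with precision operator
$$\mathcal P=\mathcal A^{-1}+\mathcal H_1+\mathcal H_2,\qquad\mathcal H_1=(DM^{-1}-I)\otimes I,\qquad\mathcal H_2=DM^{-1}\otimes\bar A.$$
Here $\|\mathcal H_i\|_2\le(C\eta)^i$, so $\mathcal P$ has eigenvalues of order one. Subtracting the two gradients gives
$$\nabla\log\frac{d\mathbb P_M}{d\mathbb Q_M}=-DM^{-1}T\,(T^\top W^{-1}T-\bar A).$$
For $D>4$, the square root of this density ratio is continuously differentiable with compact support. The Gaussian logarithmic Sobolev inequality therefore yields
$$\mathbb E\big[\mathbf 1_{\mathcal M}\,\mathrm{KL}(\mathbb P_M\|\mathbb Q_M)\big]\lesssim\mathbb E\big[\|T\|_{\mathrm F}^2\,\|T^\top W^{-1}T-\bar A\|_{\mathrm F}^2\big].\tag{13}$$

The right side is an unconditional expectation, in which $T$ and $W$ are independent. The inverse Wishart matrix is rotation invariant, has mean $I/D$, and has entries of variance $O(d^{-3})$. Since $T$ has only $p$ columns,
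$$\mathbb E\big[\|T^\top W^{-1}T-\bar A\|_{\mathrm F}^2\mid T\big]\lesssim d^{-3}\|T\|_{\mathrm F}^4+d^{-2}\|T^\top T-\mathbb ET^\top T\|_{\mathrm F}^2.$$
Thus (13) is $O(N^3/d^3+N^2/d^2)=O(N^2/d^2)$. By Pinsker's inequality, replacing $\mathbb P_M$ by $\mathbb Q_M$ on $\mathcal M$ changes the joint law by $O(N/d)$ in total variation.

**Expansion of the covariance.** The Neumann series is
$$\mathcal P^{-1}=\sum_{j\ge0}(-1)^j\sum_{i_1,\dots,i_j\in\{1,2\}}\mathcal A\mathcal H_{i_1}\mathcal A\cdots\mathcal H_{i_j}\mathcal A.$$
Group its terms by $\ell=i_1+\dots+i_j$. There are at most $2^\ell$ terms in a group, each of norm at most $C(C\eta)^\ell$. Each is a sum of operators $X\otimes P(A_0,\dots,A_K)$, where $P$ is a monomial of degree $\ell+1$. This is because each factor $\mathcal A$ and each factor $\mathcal H_2$ contributes one letter.

Under $\mathbb Q_M$, the covariance of $TU$ is $(I\otimes U)^\top\mathcal P^{-1}(I\otimes U)$, and similarly for $U'$. By assumption, all terms with $\ell\le m-1$ agree for $U$ and $U'$. The two covariances therefore differ by $O(\eta^m)$ in spectral norm. They have dimension $2N$ and eigenvalues of order one, so the corresponding Gaussians are within $O(\sqrt N\eta^m)$ in total variation. Adding the errors proves the proposition. ∎

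## Appendix G. Proofs of Theorem 4 and Corollary 1

**Upper bound.** Fix a polynomial $P$ of degree at most $m$. Divide each sample into $\lceil C\log d\rceil$ batches, and each batch into $m$ folds of size $n'\asymp n/\log d$. Within a batch, estimate a monomial $\Sigma_1\cdots\Sigma_\ell$ by the product $S_1\cdots S_\ell$ of sample covariances from distinct folds.

For fixed vectors $y$ and $z$, a Gaussian sample covariance satisfies
$$\mathbb E\{y^\top(S-\Sigma)z\}^2\lesssim\|y\|_2^2\|z\|_2^2/n',\qquad\mathbb E\|Sz\|_2^2\lesssim(1+d/n')\|z\|_2^2.$$
Also,
$$S_1\cdots S_\ell-\Sigma_1\cdots\Sigma_\ell=\sum_{l=1}^{\ell}\Sigma_1\cdots\Sigma_{l-1}(S_l-\Sigma_l)S_{l+1}\cdots S_\ell.$$
By independence, each entry of $P(\Sigma^{(0)},\dots,\Sigma^{(K)})$ is estimated with mean squared error $O(n'^{-1}(1+d/n')^{m-1})$. This tends to zero by (6).

The entrywise median over the batches is then within $o(1)$ of all $d^2$ entries, with probability $1-o(1)$. Truncate it to the known range of the entries of $\Omega^{(0)}$, and take the infimum over $P$. This gives $\limsup\mathcal R_{n,d}\le\mathcal E_m$.

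**Duality.** For a tuple in $\mathcal C$ and a unit vector $y$, let $z$ list the values $y^\top P(\Sigma^{(0)},\dots,\Sigma^{(K)})y$ over all monomials of degrees $1,\dots,m$. Let $v=y^\top\Omega^{(0)}y$. The set $V$ of all pairs $(z,v)$ is bounded. It is convex, as one sees from direct sums and the vectors $\sqrt\alpha\,y\oplus\sqrt{1-\alpha}\,y'$.

The function $h(z)=\sup\{v:(z,v)\in V-V\}$ is finite and concave on a symmetric convex set. Such a set contains $0$ in its relative interior, so $h$ has a supergradient $g$ at $0$. Thus
$$v-\langle g,z\rangle\le h(0)\quad\text{on }V-V.$$
Let $P$ be the polynomial with coefficients $g$, averaged with its reversal so that its values are symmetric matrices. Over all of $\mathcal C$, the numbers $y^\top(\Omega^{(0)}-P)y$ lie in one interval of length $h(0)$. Adding its midpoint to $P$ shows that $\mathcal E_m\le h(0)/2$.

**Lower bound.** Let $0<\theta<\mathcal E_m$. By duality, there are two tuples in $\mathcal C$, with unit vectors $y$ and $y'$, that have the same $z$ and satisfy $v-v'\ge2\theta$. Form their direct sum, of fixed dimension $p$, and regard $y,y'$ as vectors in it. Set
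$$U=2^{-1/2}(y+y',\ y-y'),\qquad U'=2^{-1/2}(y+y',\ y'-y).$$
For any polynomial $P$ of degree at most $m$ in the covariances, both $U^\top PU$ and $U'^\top PU'$ equal $(y^\top Py)I_2$. In contrast, the off-diagonal entries of $U^\top\Omega^{(0)}U$ and $U'^\top\Omega^{(0)}U'$ are $(v-v')/2$ and $-(v-v')/2$.

Pad the direct sum to dimension $d$ with copies of the one-dimensional tuple. After rescaling each study by a known constant, the covariances are $A_k\oplus I_{d-p}$. The rescaling preserves the moment identities.

Define the first prior by conjugating with a uniformly random orthogonal matrix whose first two columns are $U$, padded with zeros. Define the second prior in the same way with $U'$. Before rescaling, both priors are supported on $\mathcal C_d$.

Under the first prior, the first two columns of the data matrix are $TU$, and its row Gram matrix is $M=TT^\top+W$. Given these, the other columns are uniformly distributed among the matrices with row Gram matrix $M-TU(TU)^\top$. The same conditional law applies under the second prior, with $TU'$ in place of $TU$. By Proposition 1 and (6), the two mixtures have total variation distance $o(1)$.

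Le Cam's lemma now bounds the risk for $\Omega^{(0)}_{12}$ below by $\theta(1-o(1))$. Letting $\theta\uparrow\mathcal E_m$ proves Theorem 4. ∎

**Proof of Corollary 1.** Let $L$ be the number of distinct shifts. By the spectral theorem and partial fractions, $\mathcal E_m$ is the uniform distance on $[a,b]$ from the function $x$ to the space
$$\mathcal V=\operatorname{span}\{1,\ (x+t_k)^{-j}:\ 0\le k\le K,\ 1\le j\le m\}.$$
A nonzero element of $\mathcal V$ has at most $mL$ zeros.

We use the classical Chebyshev–Markov construction. Substitute $x=\frac{a+b}2+\frac{b-a}4(z+z^{-1})$. The unit circle covers $[a,b]$, and $z=-\rho(t)$ corresponds to $x=-t$. Put
$$\mathcal B(z)=z\prod_t\Big(\frac{z+\rho(t)}{1+\rho(t)z}\Big)^m,\qquad f=\tfrac12(\mathcal B+\mathcal B^{-1}),\qquad\mathcal E=\frac{b-a}2\prod_t\rho(t)^m.$$
The function $f$ is invariant under $z\mapsto1/z$, so it is rational in $x$. Its finite poles are the points $-t$, each of order $m$. Letting $z\to0$ shows that $f=x/\mathcal E+O(1)$ at infinity. Hence $x-\mathcal Ef\in\mathcal V$.

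The Blaschke product $\mathcal B$ has degree $mL+1$. So $|f|\le1$ on $[a,b]$, and $f$ alternates between $1$ and $-1$ at $mL+2$ points. The approximation $x-\mathcal Ef$ thus has error $\mathcal E$. Any better approximation would differ from it by a nonzero element of $\mathcal V$ with $mL+1$ zeros, which is impossible. Therefore $\mathcal E_m=\mathcal E$. ∎
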